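# Optimal change of class priors after pairwise coupling

Claude

*Autonomous unpublished manuscript*

**Keywords:** multi-class classification, Bayes covariance, combining binary classifiers, prior shift, regret bounds

## Abstract

A method for combining pairwise classifiers is Bayes covariant if a change of class priors commutes with combination. We show that for $K\ge3$ classes, every such method misclassifies at least $K-2$ classes in some problem whose binary classifiers are arbitrarily close to perfect. The purpose of covariance, to combine once and change priors afterwards, can nevertheless be achieved. We prove an entropy inequality for the method of Price, Knerr, Personnaz and Dreyfus. It implies that this method, run once and then reweighted, has excess log loss at most $2\sum_{i<j}\max(\pi_i,\pi_j)\varepsilon_{ij}$ under every prior $\pi$. Here $\varepsilon_{ij}$ are the excess log losses on the balanced binary tasks, and the class-conditional distributions are arbitrary but fixed. In the limit of small binary excess losses, no function of the binary outputs has a better worst case, even one designed for the given $\pi$. The results extend to unbalanced training, to classifiers on blocks of classes covering each pair once, and to decoding conditionally independent frames with an arbitrary language model.

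## 1. Introduction

Many classification systems are assembled from classifiers that each know only two of the classes. A combining method turns their outputs, which usually contradict one another, into one posterior distribution [1–3]. This is how LIBSVM, for example, produces multi-class probabilities [4].

The class priors at the time of use often differ from those at training. In a speech recognizer they change whenever the language model revises its expectations. One would therefore like to combine the binary outputs once, keep $K$ numbers, and handle every later prior by Bayes' theorem.

Šuch and Barreda [5] formalized this wish as *Bayes covariance* and constructed a method that has it. They also noticed that their method is sensitive to comparisons involving improbable classes. Covariance guarantees that two procedures give the same answer, but it does not say whether that answer is accurate. We ask how much accuracy has to be lost by applying priors after combination. Our findings are as follows.

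- Every Bayes covariant method can fail on all but two classes, even with nearly perfect binary classifiers (Theorem 1).
- The method of Price et al. [1], which is not covariant [5], satisfies an entropy inequality for every subset of the classes (Theorem 2). This bounds its excess log loss under all priors at once (Theorem 3). For conditionally independent frames, the bound also holds under all language models (Theorem 4).
- For small binary excess losses, the bound is the best possible worst-case guarantee at each positive prior, including its constant (Theorem 5). In this sense, applying priors afterwards costs nothing.
- For $K\ge4$, the methods of Hastie and Tibshirani and of Wu, Lin and Weng, used in the same way, satisfy no multiple of this bound (Theorem 6).

## 2. Combining methods and their regret

A *feasible matrix* $\mathbf R=(r_{ij})_{i\ne j}$ has $0<r_{ij}<1$ and $r_{ij}+r_{ji}=1$. The entry $r_{ij}$ estimates the probability of class $i$, given that the class is $i$ or $j$. We write $a_{ij}=r_{ij}/r_{ji}$ for the odds. A *combining method* $M$ maps feasible matrices to probability vectors.

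A weight vector $w$ acts on nonnegative vectors and on matrices by

$$
p^w_i=\frac{w_ip_i}{\sum_k w_kp_k},\qquad r^w_{ij}=\frac{w_ir_{ij}}{w_ir_{ij}+w_jr_{ji}}.
$$

The method $M$ is *Bayes covariant* if $M(\mathbf R^w)=M(\mathbf R)^w$ for all feasible $\mathbf R$ and all $w>0$ [5].

Our positive results hold in a wider setting. A *design* is a family of sets of at least two classes, called *blocks*, such that each pair $i\neq j$ lies in exactly one block $B(i,j)$. The main example is the family of all pairs. Another is an existing multi-class model together with binary classifiers that compare one new class with each old class.

The classifier for block $B$ outputs a positive probability vector $r^B$ on $B$. We still write $\mathbf R$ for the collection of outputs, and put $a_{ij}=r_i^{B}/r_j^{B}$ with $B=B(i,j)$. For a vector $p$, let $p(B)=\sum_{i\in B}p_i$. If $p$ is the true posterior, the error of block $B$ is

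$$
d_B=\sum_{i\in B}p_i\log\frac{p_i}{p(B)\,r_i^B}\ \ge 0,
$$

where terms with $p_i=0$ vanish.

A *problem* consists of class-conditional densities $f_1,\dots,f_K$, a training prior $\rho>0$, and classifiers $\mathbf R(x)$. Let $f=\sum_i\rho_if_i$ and $p_i=\rho_if_i/f$. The *regret* of classifier $B$ is its excess log loss on its own training task:

$$
\varepsilon_B=\frac1{\rho(B)}\int f\,d_B. \tag{1}
$$

We take these regrets to be finite. Under a new prior $\pi$ the densities $f_i$ stay the same, so the true posterior is $p^w$ with $w_i=\pi_i/\rho_i$. The regret of a predictor $g$ under $\pi$ is

$$
\operatorname{Reg}_\pi(g)=\int f\sum_i w_ip_i\log\frac{p_i^w}{g_i}. \tag{2}
$$

## 3. The cost of Bayes covariance

On a sample of class $y$, a classifier trained on two other classes can output anything without incurring loss. A covariant method cannot ignore these outputs. The next theorem needs no continuity or symmetry.

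**Theorem 1.** *Let $K\ge3$, let $M$ be Bayes covariant, and let $0<\eta<1/K$. For every class $y$, with at most two exceptions, there is a feasible matrix $\mathbf R$ such that*

$$
r_{yj}\ge1-\eta\ \text{ for all }j\ne y,\qquad M(\mathbf R)_y\le\eta .
$$

*If $M$ commutes with relabeling of the classes, there are no exceptions.*

**Proof.** Suppose that $y$ is an exception, and put $b=\eta/(1-\eta)$. Take any feasible $\mathbf R$ and let $\hat p=M(\mathbf R)$. Choose $w_y=1$ and $w_j=b\,a_{yj}$ for $j\ne y$. Then $r^w_{yj}=1-\eta$ for all $j\neq y$, so $\hat p^w_y=M(\mathbf R^w)_y>\eta$. Hence

$$
\hat p_y>b^2a_{yj}\,\hat p_j\qquad(j\ne y).
$$

If three classes, say $1,2,3$, were exceptions, multiplying three of these inequalities would give $b^6a_{12}a_{23}a_{31}<1$ for every feasible matrix. This is false, because these three odds can be chosen freely. Finally, if $M$ commutes with relabeling, then either all classes are exceptions or none is. □

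Now support each class on its own point. At that point use the matrix from the theorem or, for an exceptional class $y$, any matrix with all $r_{yj}\ge1-\eta$. Every binary classifier then has zero error rate and regret at most $-\log(1-\eta)$. Yet $M$ misclassifies every sample of at least $K-2$ classes.

The failure also occurs with ordinary learners. The method of [5], which we call SB, takes $\hat p_i\propto\prod_{j\ne i}a_{ij}^{1/K}$. Consider three equally likely normal classes with means $\xi=(0,1,2)$ and variances $(9\tau,\tau,\tau)$. Pairwise linear discriminant analysis with population parameters gives

$$
\log a_{ij}(x)=\frac{(x-\xi_j)^2-(x-\xi_i)^2}{\sigma_i^2+\sigma_j^2}.
$$

All three binary log losses tend to zero with $\tau$. For SB, the quantity $\tau\log(\hat p_1/\hat p_2)$ is an affine function of $x$ that does not depend on $\tau$. Its value at $x=0$ is $(0.2+0.4-1.5)/3<0$. The error rate of SB on class 1 therefore tends to one.

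## 4. An entropy inequality

For a design, define

$$
T_j^B=\sum_{i\in B\setminus\{j\}}a_{ij}=\frac1{r_j^B}-1,\qquad T_j=\sum_{B\ni j}T_j^B,\qquad q_j=\frac1{1+T_j}. \tag{3}
$$

For pairs, $q_j=\big(\sum_{i\ne j}1/r_{ji}-(K-2)\big)^{-1}$. These are the scores of the PKPD method [1], before normalization. Let

$$
D(s,t)=s\log(s/t)-s+t\ \ge0 .
$$

**Theorem 2.** *For every design, all positive outputs $\mathbf R$, every probability vector $p$ and every set $S$ of classes,*

$$
\sum_{i\in S}D(p_i,q_i)\ \le\sum_{B:\,B\cap S\ne\emptyset}d_B. \tag{4}
$$

Each classifier is charged only once, although it affects the scores of all its classes. This is what will make our regret bound exact.

The scores (3) are the only ones that can satisfy (4). Indeed, given $\mathbf R$ and $i$, take $p_i=q_i$ and $p_j=q_ia_{ji}$ for $j\neq i$. Then $p$ is a probability vector with $d_B=0$ for all $B\ni i$, so the case $S=\{i\}$ determines the $i$th score.

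We prove (4) by studying a worst-case $\mathbf R$. Its stationarity equations involve the nonnegative matrix

$$
C_{ij}=T_j^{B(i,j)}\quad(i\ne j),\qquad C_{jj}=T_j+T_j^2-\sum_{B\ni j}(T_j^B)^2 .
$$

We exclude unwanted solutions by a sign argument of the kind used for P-matrices [6]. The first step of the following lemma is related to a known bound on the column sums of reciprocal matrices [7].

**Lemma.** *For disjoint nonempty sets of classes $U,V$, there are probability vectors $\mu$ supported on $U$ and $\nu$ supported on $V$ such that*

$$
(\mu^{\top}C)_j\ge(\nu^{\top}C)_j\quad(j\in U),\qquad(\mu^{\top}C)_j\le(\nu^{\top}C)_j\quad(j\in V).
$$

**Proof.** Fix $v\in V$. We first construct a probability vector $\mu$ on $U$ with

$$
(\mu^{\top}C)_j\ge C_{vj}\qquad(j\in U). \tag{5}
$$

The blocks through $v$ partition $U$ into groups. For $j\in U$, let $N_j=U\setminus B(v,j)$ be the union of the groups not containing $j$, and let $A_j=\sum_{i\in N_j}a_{ij}$. We claim that $\mu$ can be chosen with

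$$
\mu(N_j)\le A_j\mu_j\qquad(j\in U). \tag{6}
$$

If there is only one group, any $\mu$ will do. Otherwise the relation $i\in N_j$ defines a connected undirected graph on $U$. The Perron–Frobenius theorem then gives a positive probability vector $\mu$ and $\kappa>0$ with $\mu(N_j)=\kappa A_j\mu_j$. Multiply by $\mu_j$ and sum over $j$. Writing the result as a sum over edges, we get

$$
\sum_{\{i,j\}}2\mu_i\mu_j=\kappa\sum_{\{i,j\}}\big(a_{ij}\mu_j^2+a_{ji}\mu_i^2\big)\ \ge\ \kappa\sum_{\{i,j\}}2\mu_i\mu_j ,
$$

since $a_{ij}a_{ji}=1$. Thus $\kappa\le1$, which proves (6).

Fix $j\in U$ and put $L=C_{vj}=T_j^{B(v,j)}$. Then $T_j-L\ge A_j$, and

$$
C_{jj}\ge L+T_j^2-L^2-(T_j-L)^2=L+2L(T_j-L)\ge L(1+A_j).
$$

Also $C_{ij}=L$ for every $i\ne j$ in $B(v,j)$. By (6),

$$
(\mu^{\top}C)_j\ge L\big(\mu(U\cap B(v,j))+A_j\mu_j\big)\ge L .
$$

This proves (5). Call the resulting vector $\mu^{(v)}$. Exchanging the roles of $U$ and $V$, we get for each $u\in U$ a probability vector $\nu^{(u)}$ on $V$ with $(\nu^{(u)\top}C)_j\ge C_{uj}$ for $j\in V$.

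Consider the Markov chain on $U\cup V$ that moves from $v\in V$ according to $\mu^{(v)}$ and from $u\in U$ according to $\nu^{(u)}$. A stationary distribution gives mass $1/2$ to each of $U$ and $V$. Its normalized restrictions satisfy $\mu=\sum_v\nu_v\mu^{(v)}$ and $\nu=\sum_u\mu_u\nu^{(u)}$. Averaging (5) with weights $\nu_v$, and its counterpart with weights $\mu_u$, proves the lemma. □

**Proof of Theorem 2.** By continuity we may assume $p>0$. Fix $\lambda>1$ and regard

$$
F=\lambda\sum_{B\cap S\ne\emptyset}d_B-\sum_{i\in S}D(p_i,q_i)
$$

as a function of the outputs of the blocks meeting $S$. The other outputs do not affect $F$ and stay fixed. It suffices to prove $F\ge0$ and let $\lambda\downarrow1$.

*Existence of a minimum.* We have $q_i\le1$ and $1/q_i\le\prod_{B\ni i}(1+T_i^B)=\prod_{B\ni i}1/r_i^B$. Therefore

$$
F\ge(\lambda-1)\sum_{B\cap S\ne\emptyset}\ \sum_{i\in B}p_i\log\frac1{r_i^B}-\text{const}.
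$$

So $F$ tends to infinity at the boundary of its domain and has an interior minimizer. From now on all quantities are evaluated there.

*Stationarity.* Put $z_i=q_i(p_i-q_i)$ for $i\in S$, and $z_i=0$ otherwise. For $i\in S$, this is the derivative of $D(p_i,q_i)$ with respect to $T_i$.

Let $B$ meet $S$ and let $i\in B$. Multiply $r_i^B$ by $e^s$ and renormalize $r^B$. At $s=0$, the derivative of $d_B$ is $p(B)r_i^B-p_i$. The derivative of $T_i$ is $-T_i^B$, and that of $T_j$ is $a_{ij}$ for $j\in B\setminus\{i\}$. The other $T_j$ and $d_{B'}$ do not change. Hence

$$
\lambda\big(p_i-p(B)r_i^B\big)=T_i^Bz_i-\sum_{j\in B\setminus\{i\}}a_{ij}z_j .
$$

Divide by $r_i^B$, using $1/r_i^B=1+T_i^B$ and $a_{ij}/r_i^B=1+T_j^B$:

$$
\lambda\big(p_i(1+T_i^B)-p(B)\big)=T_i^B(1+T_i^B)z_i-\sum_{j\in B\setminus\{i\}}(1+T_j^B)z_j. \tag{7}
$$

For $i\in S$, sum (7) over the blocks containing $i$. These blocks partition the other classes, so the left side becomes

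$$
\lambda\big(p_iT_i-(1-p_i)\big)=\lambda(p_i/q_i-1)=\lambda z_i/q_i^2 .
$$

Since $q_i^{-2}-\sum_{B\ni i}T_i^B(1+T_i^B)=1+C_{ii}$, we obtain

$$
(\lambda-1)\frac{z_i}{q_i^2}+(Cz)_i+\sigma=0\quad(i\in S),\qquad\text{where }\sigma=\sum_jz_j. \tag{8}
$$

*The vector $z$ vanishes.* Suppose not, and let $U=\{i:z_i>0\}$ and $V=\{i:z_i<0\}$. Both are subsets of $S$. As $C$ is nonnegative, (8) is impossible if only one of them is nonempty. So both are nonempty, and (8) gives

$$
(Cz)_u<-\sigma<(Cz)_v\qquad(u\in U,\ v\in V).
$$

The vectors of the lemma therefore satisfy $(\mu-\nu)^{\top}Cz<0$. But by the lemma, every term of $\sum_j\big((\mu-\nu)^{\top}C\big)_jz_j$ is nonnegative. This is a contradiction.

Thus $q_i=p_i$ for all $i\in S$ at the minimizer, and the minimum of $F$ is $\lambda\sum_{B\cap S\neq\emptyset} d_B\ge0$. □

## 5. One combination for all priors

For a prior $\pi$, define

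$$
\Phi(\pi,\varepsilon)=\sum_B\rho(B)\,\varepsilon_B\,\max_{i\in B}\frac{\pi_i}{\rho_i}. \tag{9}
$$

For pairwise classifiers and uniform $\rho$, this equals $2\sum_{i<j}\max(\pi_i,\pi_j)\,\varepsilon_{ij}$.

**Theorem 3.** *For every design, every problem and every prior $\pi$, the scores (3), reweighted by $w=\pi/\rho$, satisfy*

$$
\operatorname{Reg}_\pi(q^w)\le\Phi(\pi,\varepsilon).
$$

**Proof.** Apply (4) to $S=\{i:w_i>s\}$ and integrate over $s>0$. This gives, at every $x$,

$$
\sum_iw_iD(p_i,q_i)\le\sum_Bd_B\max_{i\in B}w_i. \tag{10}
$$

Expanding the definitions shows that

$$
\sum_iw_ip_i\log\frac{p_i^w}{q_i^w}=\sum_iw_iD(p_i,q_i)-D\Big(\sum_iw_ip_i,\sum_iw_iq_i\Big).
$$

Discard the last term, apply (10), and integrate against $f$ using (1) and (2). □

The application that motivates [5] has a higher tier which supplies a prior on whole sequences of classes. To treat it, put $\hat\rho_i=\int fq_i$, the mean score on unlabeled data from the training distribution. We use $q_i/\hat\rho_i$ as a scaled likelihood. Such scaling is standard in speech recognition [8], where it is also done with mean outputs [9].

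**Theorem 4.** *Let the classes $Y_1,\dots,Y_n$ and side information $W$ have any joint law $P$. Given these variables, let the frames $X_1,\dots,X_n$ be independent with densities $f_{Y_1},\dots,f_{Y_n}$. Then the decoder*

$$
\hat P(y_1,\dots,y_n\mid W,x_1,\dots,x_n)\ \propto\ P(y_1,\dots,y_n\mid W)\prod_{k=1}^n\frac{q_{y_k}(x_k)}{\hat\rho_{y_k}}
$$

*has excess log loss at most $n\,\Phi(\bar\pi,\varepsilon)$ over the true posterior, where $\bar\pi_i=\frac1n\sum_kP(Y_k=i)$.*

**Proof.** The functions $\hat f_i=fq_i/\hat\rho_i$ are probability densities, and

$$
\int f\,D(p_i,q_i)=\rho_i\operatorname{KL}(f_i\|\hat f_i)+D(\rho_i,\hat\rho_i).
$$

Integrating (10) with $w=\bar\pi/\rho$ therefore gives

$$
\sum_i\bar\pi_i\operatorname{KL}(f_i\|\hat f_i)\le\Phi(\bar\pi,\varepsilon). \tag{11}
$$

The decoder is the exact posterior in the model that replaces each $f_i$ by $\hat f_i$. The divergence of the true joint law from that model is $n$ times the left side of (11). By the chain rule, the expected divergence between the two posteriors is no larger. □

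## 6. Optimality

We now compare with arbitrary functions of $\mathbf R(x)$. These include methods that apply the new prior before combination. They also include meta-classifiers trained on the outputs with unlimited labeled data.

**Theorem 5.** *Fix a design, positive priors $\rho$ and $\pi$, positive numbers $e_B$, and $0<\eta<1$. For every sufficiently small $t>0$, there is a problem on a finite feature space with $\varepsilon_B\le te_B$ for all $B$, in which every predictor $g$ depending on $x$ only through $\mathbf R(x)$ has*

$$
\operatorname{Reg}_\pi(g)\ge(1-\eta)\,\Phi(\pi,te).
$$

**Proof.** Let $w=\pi/\rho$. In each block $B$, choose a class $i$ of largest weight and another class $j$. Fix $\theta\in(0,1)$ so small that, for every block,

$$
\frac{w_iw_j}{Z_B}\ge(1-\eta/4)\,w_i,\qquad\text{where } Z_B=w_i\theta+w_j(1-\theta).
$$

For each $B$ create two points $x_B^{\pm}$, each of training probability $h$. Their posteriors are $p_i=\theta\pm\delta_B$ and $p_j=1-p_i$. At both points, let all classifiers report the normalized restrictions of the vector with entry $\theta$ at $i$, entry $1-\theta$ at $j$, and entries $\gamma>0$ elsewhere.

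Fix $h$ so small that these points have total probability below $\min_k\rho_k$. Put the remaining mass of every class on one further point, where all classifiers are exact. Define $\delta_B>0$ by

$$
\frac{h\,\delta_B^2}{\theta(1-\theta)}=(1-\eta/2)\,t\,\rho(B)\,e_B. \tag{12}
$$

A block other than $B$ contains at most one of $i,j$, so its error at $x_B^\pm$ tends to zero with $\gamma$. By Taylor expansion, the limit of $\rho(B)\varepsilon_B$ as $\gamma\to0$ is the quantity (12) times $1+o(1)$, where $o(1)$ refers to $t\to0$. Choosing $t$ small, and then $\gamma$ small, gives $\varepsilon_B\le te_B$ for all $B$.

Under $\pi$, the points $x_B^\pm$ have probabilities $h(Z_B+O(\delta_B))$. The posteriors of class $i$ there are $\varphi(\theta\pm\delta_B)$, where $\varphi(s)=w_is/(w_is+w_j(1-s))$. The predictor $g$ takes the same value at both points, and the best such value is the weighted mean of the two posteriors. These points therefore contribute at least

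$$
(1+o(1))\,\frac{hZ_B\,\varphi'(\theta)^2\,\delta_B^2}{\varphi(\theta)(1-\varphi(\theta))}=(1+o(1))\,\frac{w_iw_j}{Z_B}\cdot\frac{h\,\delta_B^2}{\theta(1-\theta)}
$$

to its regret. Sum over the blocks, and use (12) and $(1-\eta/4)(1-\eta/2)>1-\eta$. □

Thus (9) is the minimax regret to first order at every positive prior, and a single vector $q$ attains all these values simultaneously. Taking independent classes with law $\pi$ shows that Theorem 4 is sharp in the same sense.

## 7. Comparison with earlier methods and results

Three standard methods are defined as follows. The HT method [2], with equal weights on the pairs, solves $\sum_{j\ne i}\big(r_{ij}-\hat p_i/(\hat p_i+\hat p_j)\big)=0$ for all $i$. The WLW1 method [3] solves $\sum_{j\ne i}(r_{ij}\hat p_j-r_{ji}\hat p_i)=0$ for all $i$. The WLW2 method [3], used in LIBSVM, minimizes $\sum_{i<j}(r_{ij}\hat p_j-r_{ji}\hat p_i)^2$. In each case $\sum_i\hat p_i=1$.

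**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Let $M$ be HT, WLW1 or WLW2, let $K\ge4$, let $\rho$ be uniform, and let $\pi=(\frac12,\frac12,0,\dots,0)$. For every sufficiently small $t>0$, there is a problem with all binary regrets at most $t$ in which*

$$
\Phi(\pi,\varepsilon)=0\qquad\text{and}\qquad\operatorname{Reg}_\pi\big(M(\mathbf R)^{\pi/\rho}\big)\ge c\binom{K-2}2t .
$$

**Proof.** Fix $3\le k<l\le K$. Let $p$ be proportional to $1,2,1,2$ on the classes $1,2,k,l$, and to $\gamma>0$ elsewhere. Start from the exact matrix $r_{ij}=p_i/(p_i+p_j)$, for which all three methods return $p$, and increase $\log a_{kl}$ by $s$.

Write the output as $\hat p_i=p_i\exp(su_i+o(s))$. Linearizing the defining equations (for WLW2, the normal equations) gives

$$
\sum_{j\ne i}c_{ij}(u_i-u_j)=c_{kl}(\mathbf 1_{i=k}-\mathbf 1_{i=l}),\qquad c_{ij}=\frac{(p_ip_j)^\alpha}{(p_i+p_j)^\beta}. \tag{13}
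$$

Here $(\alpha,\beta)$ is $(1,2)$ for HT, $(1,1)$ for WLW1 and $(2,2)$ for WLW2. Together with $\sum_i p_iu_i=0$ this system has a unique solution, so the implicit function theorem justifies the expansion.

By the maximum principle, $u_l\le u_i\le u_k$ for all $i$. The equation at $k$ then gives $u_k-u_l\le1$. As $\gamma\to0$, the coefficients joining the four classes to the others vanish. Hence the differences among $u_1,u_2,u_k,u_l$ converge to those of the four-class system.

In that system $u_1\ne u_2$. Otherwise we may shift $u$ so that $u_1=u_2=0$, and the equations at $1$ and $2$ become

$$
c_{1k}u_k+c_{1l}u_l=c_{2k}u_k+c_{2l}u_l=0 .
$$

Since $c_{1k}c_{2l}/(c_{1l}c_{2k})=(9/8)^\beta\ne1$, this forces $u_k=u_l=0$, contradicting the equation at $k$. We may therefore fix $\gamma$ so that $(u_1-u_2)^2\ge2c$, with $c>0$ absolute.

Create one such point for each pair $\{k,l\}$, all with the same small probability. Add one point with exact outputs to make $\rho$ uniform. All classifiers involving class 1 or 2 are exact, so $\Phi(\pi,\varepsilon)=0$. The others have a common regret, which we set to $t$ by the choice of $s$.

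The pairs $\{1,2\}$ and $\{k,l\}$ have the same posterior masses at the point for $\{k,l\}$. That point therefore contributes $((u_1-u_2)^2+o(1))\,t$ to the regret under $\pi$. Summing over the points completes the proof. □

In this problem the reweighted PKPD method has zero regret. In any pairwise problem with uniform $\rho$ and binary regrets at most $t$, its regret is at most $2(K-1)t$ under every prior. The other three methods thus lose a factor of order at least $K$, even when all classifiers have the same regret budget.

Earlier guarantees address different questions. Regret reductions such as [10] bound the regret of hard decisions by that of induced binary tasks. Rates for one-versus-one voting under distributional assumptions appear in [11]. Tan and Zhang [12] give regret bounds for pairwise losses of a single probability vector, where no contradictory outputs arise. Patrone and Kearsley [13] construct multi-class Bayes classifiers from exact pairwise ones.

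Simultaneous optimality over priors is known for two-class isotonic calibration [14], and simultaneous guarantees over losses are the subject of omniprediction [15]. Both fit a predictor to labeled data. We are not aware of an earlier sharp bound, valid for all priors, for a fixed rule applied to inconsistent pairwise outputs. For pairs, the rule (3) is due to [1]. The contribution here is inequality (4) and its consequences.

## 8. Practical remarks

Computing $q$ takes $O(K^2)$ arithmetic operations and no iteration. Each later prior costs $O(K)$. The classifiers need no clipping, since one that does not involve class $i$ has no effect on $q_i$. By Pinsker's inequality, the excess error rate of the resulting decisions is at most $\sqrt{2\Phi(\pi,\varepsilon)}$.

The scores should be computed from the outputs at the training prior. If a tier receives outputs $\mathbf R'$ already adjusted to a known prior $\pi>0$, it can use

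$$
N(\mathbf R',\pi)=q\big((\mathbf R')^{\rho/\pi}\big)^{\pi/\rho}.
$$

Then $N((\mathbf R')^{w},\pi^w)=N(\mathbf R',\pi)^w$, so the order of operations is immaterial, as desired in [5]. This does not conflict with Theorem 1, because $N$ is told the prior as well as the matrix.

Our results concern worst cases. They do not say that PKPD is best on every data set. In particular they are compatible with the good accuracy reported for SB in [16], where the binary outputs were clipped and exact covariance was thereby given up.

## 9. Conclusion

For three or more classes, exact Bayes covariance rules out any distribution-free guarantee that accurate binary classifiers yield an accurate multi-class classifier. Its intended benefit is available from the PKPD scores. Computed once at the training prior, they serve every later prior, and for small binary regrets their worst-case excess log loss is optimal to first order. Whether an equally exact result holds for other proper losses remains open.

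## References

[1] D. Price, S. Knerr, L. Personnaz, G. Dreyfus, Pairwise neural network classifiers with probabilistic outputs, Adv. Neural Inf. Process. Syst. 7 (1995) 1109–1116.

[2] T. Hastie, R. Tibshirani, Classification by pairwise coupling, Ann. Stat. 26 (1998) 451–471.

[3] T.-F. Wu, C.-J. Lin, R.C. Weng, Probability estimates for multi-class classification by pairwise coupling, J. Mach. Learn. Res. 5 (2004) 975–1005.

[4] C.-C. Chang, C.-J. Lin, LIBSVM: A library for support vector machines, ACM Trans. Intell. Syst. Technol. 2 (2011) 27.

[5] O. Šuch, S. Barreda, Bayes covariant multi-class classification, Pattern Recognit. Lett. (2016), doi:10.1016/j.patrec.2016.08.014.

[6] D. Gale, H. Nikaido, The Jacobian matrix and global univalence of mappings, Math. Ann. 159 (1965) 81–93.

[7] W.E. Stein, P.J. Mizzi, The harmonic consistency index for the analytic hierarchy process, Eur. J. Oper. Res. 177 (2007) 488–497.

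[8] H. Bourlard, N. Morgan, Connectionist Speech Recognition: A Hybrid Approach, Kluwer, 1994.

[9] V. Manohar, D. Povey, S. Khudanpur, Semi-supervised maximum mutual information training of deep neural network acoustic models, Proc. Interspeech, 2015.

[10] A. Beygelzimer, J. Langford, P. Ravikumar, Error-correcting tournaments, arXiv:0902.3176.

[11] S. Clémençon, R. Vogel, A multiclass classification approach to label ranking, arXiv:2002.09420.

[12] Z. Tan, X. Zhang, On loss functions and regret bounds for multi-category classification, arXiv:2005.08155.

[13] P. Patrone, A. Kearsley, Probabilistic consistency in machine learning and its connection to uncertainty quantification, arXiv:2507.21670.

[14] N. Brümmer, J. du Preez, The PAV algorithm optimizes binary proper scoring rules, arXiv:1304.2331.

[15] L. Hu, K. Tian, C. Yang, Simultaneous Blackwell approachability and applications to multiclass omniprediction, arXiv:2602.17577.

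[16] O. Šuch, P. Tarábek, K. Bachratá, A. Tinajová, Pairwise coupling of convolutional neural networks for better explicability of classification systems, arXiv:1911.03645.
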